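\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\bt}{\mathbf t}
\newcommand{\Ml}{M^*_{\mathrm{lin}}}

\begin{document}

\title{Exact-Repair Cost-Bandwidth Tradeoff With Fewer Than $k$ Cheap Helpers: New Codes and Their Optimality Among Linear Codes for $k=d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a storage node is replaced, some of its helpers may be cheaper to read from than others. Akhlaghi, Kiani and Ghanavati let the newcomer take $\beta_1$ symbols from each of $d_1$ cheap helpers and $\beta_2\le\beta_1$ symbols from each of $d_2$ expensive ones, and they found the resulting tradeoff under functional repair. Recent tight bounds for exact repair concern equal downloads. For unequal downloads, the known method is to stack equal-download codes.

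This paper treats exact repair when each node stores $\alpha$ symbols, any $k$ nodes recover the file, $d_1<k\le d=d_1+d_2$, and any $d_1$ of the helpers may be the cheap ones. We construct linear codes for every number of nodes. For $k=d$ they attain the optimal tradeoff of linear codes, for all $\alpha$ and all $\beta_1\ge\beta_2$. For every $k$ with $d_1<k\le d$, they are optimal among all codes if $\alpha\ge d\beta_2$, and optimal among linear codes at every $\alpha$ if $\beta_1\ge\max(d_1,d_2)\beta_2$. Stacking is not optimal: its repair cost can be larger by a factor approaching two.
\end{abstract}

\section{Introduction}
A storage system that spreads a file over $n$ nodes has to replace the nodes that fail, and every replacement causes traffic. Dimakis et al.~\cite{dim} determined how this traffic trades against the storage per node, when any $k$ nodes must recover the file and a newcomer downloads equally from $d$ helpers.

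Links need not be equally priced, however. Akhlaghi, Kiani and Ghanavati~\cite{akg} divided the helpers into $d_1$ cheap and $d_2$ expensive ones, and took $k'$ times as much data from the former. They obtained the tradeoff of these \emph{generalized regenerating codes} (GRC) from the information flow graph. Their result is about \emph{functional} repair, in which the newcomer may store something different from what was lost.

Under \emph{exact} repair the lost content must be reproduced, and the flow graph bound is no longer tight~\cite{t433}. For equal downloads the answer is now largely known. Layered codes~\cite{layered} and determinant codes~\cite{det} are optimal for $k=d$. This was shown for linear codes in~\cite{pk,duursma}, and for all codes by Tian~\cite{tianA}. For general $k$, Tian~\cite{tianB} proved that the cascade codes of~\cite{cascade}, and the moulin codes of~\cite{moulin} with the same parameters, are optimal among linear codes.

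Less is known for unequal downloads. Patra and Barg~\cite{pb} extended the bound of~\cite{akg} to arbitrary download amounts. With a construction similar to that of~\cite{lmdw}, they met it at minimum storage by stacking equal-download codes. They also noted that other codes can be stacked to reach other points. To our knowledge, neither a better construction nor the optimal tradeoff was known away from the extreme points.

This paper studies the exact-repair tradeoff for $d_1<k$, which is Scenario~B of~\cite{akg}. As in~\cite{pb}, a code must work for every choice of cheap and expensive helpers. We give a family of codes indexed by decreasing integer sequences (Theorem~\ref{th:code}). For $k=d$, we prove that it yields the whole tradeoff of linear codes, for every $k'\ge1$ (Theorem~\ref{th:kd}). For every $k>d_1$, we obtain the whole linear tradeoff when $k'\ge\max(d_1,d_2)$, and the tradeoff of all codes wherever an expensive helper sends at most a fraction $1/d$ of its content (Theorem~\ref{th:gen}). We do not settle the remaining parameters, including $d_1\ge k$.

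Section~\ref{sec:back} recalls the results that we use. Section~\ref{sec:model} fixes the model and presents the codes. Sections~\ref{sec:one} and~\ref{sec:two} state the two optimality theorems and compare them with earlier codes. Examples and conclusions follow in Sections~\ref{sec:num} and~\ref{sec:con}. The three theorems are proved in the Appendix.

\section{Background}\label{sec:back}
\subsection{Generalized Regenerating Codes}
A file of size $M$ is stored on $n$ nodes of size $\alpha$. A newcomer downloads $\beta_1$ symbols from each of $d_1$ helpers at unit price $C_1$, and $\beta_2$ symbols from each of $d_2$ helpers at unit price $C_2\ge C_1$. With $\beta_1=k'\beta_2$, the repair cost is
\[
C_T=C_1d_1\beta_1+C_2d_2\beta_2 .
\]
For $d_1<k$, the functional-repair tradeoff of~\cite{akg} is
\begin{equation}\label{eq:cut}
M\le\sum_{i=0}^{d_1}\min\{(d_1-i)\beta_1+d_2\beta_2,\alpha\}+\sum_{i=d_1+1}^{k-1}\min\{(d-i)\beta_2,\alpha\}.
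\end{equation}

\subsection{Exact Repair With Equal Downloads}
The cascade code of mode $\mu\in\{1,\dots,k\}$ has storage, download per helper and file size
\[
A_\mu=[x^\mu]\frac{(1+x)^k}{1-(d-k)x},\qquad
B_\mu=[x^{\mu-1}]\frac{(1+x)^{k-1}}{1-(d-k)x},\qquad
F_\mu=kA_\mu-\binom{k}{\mu+1}.
\]
For $k=d$ these are the parameters of determinant codes. Space sharing between the modes gives the file size
\[
\Gamma_{k,d}(\alpha,\beta)=\max\Big\{\sum_\mu\lambda_\mu F_\mu:\ \lambda_\mu\ge0,\ \sum_\mu\lambda_\mu A_\mu\le\alpha,\ \sum_\mu\lambda_\mu B_\mu\le\beta\Big\}.
\]
We use three known facts.
\begin{enumerate}
\item[(K1)] Every linear exact-repair code with equal downloads $\beta$ has $M\le\Gamma_{k,d}(\alpha,\beta)$ \cite[Thm.~1]{tianB}. For $k=1$ this is the trivial bound $M\le\min(\alpha,d\beta)$, which holds for all codes.

\item[(K2)] Mode $1$ has $A_1=d$, $B_1=1$ and the strictly largest ratio $F_\mu/B_\mu$ \cite[Sec.~2.4]{tianB}. An optimal mixture that leaves storage unused therefore consists of mode $1$ alone. Hence an optimal mixture occupies storage at least $\min(\alpha,d\beta)$, and $\Gamma_{k,d}(\alpha,\beta)=F_1\beta$ for $\alpha\ge d\beta$.

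\item[(K3)] Let $W_1,\dots,W_{d+1}$ be finite random variables with any joint law. Let $S_{i\to j}$ be a function of $W_i$, and let $W_j$ be a function of $(S_{i\to j})_{i\ne j}$. Then \cite[eq.~(9)]{tianA}
\begin{equation}\label{eq:tian}
\binom{r+1}{2}H(W_1,\dots,W_{d+1})\le\binom r2\sum_iH(W_i)+\sum_{i<j}H(S_{i\to j}),\qquad 1\le r\le d.
\end{equation}
Moreover \cite[Sec.~2.2]{tianA}, $M\le\Gamma_{d,d}(\alpha,\beta)$ holds exactly when $M\le d\alpha$ and
$\binom{r+1}2M\le\binom r2(d+1)\alpha+\binom{d+1}2\beta$ for $1\le r\le d$.
\end{enumerate}

\section{Problem Formulation and the Proposed Codes}\label{sec:model}
Throughout the paper,
\[
1\le d_1<k\le d=d_1+d_2<n,\qquad \beta_1\ge\beta_2\ge0,\qquad e=d_1+1 .
\]
In an \emph{exact-repair GRC}, node $i$ stores a function $W_i$ of a uniformly distributed file of size $M$, and $W_i$ has size at most $\alpha$. Any $k$ nodes determine the file. For every node $f$ and all disjoint sets $H_1,H_2$ of $d_1$ and $d_2$ other nodes, $W_f$ can be computed from messages of size at most $\beta_1$ from each node of $H_1$ and at most $\beta_2$ from each node of $H_2$. A message is a function of its sender's content, and the function may depend on $(f,H_1,H_2)$. The code is \emph{linear} if all these maps are linear over a finite field.

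This is \cite[Def.~I.1]{pb} with two download values. Such a code also serves a system whose nodes have fixed prices, but our converses use the freedom to choose $H_1$ and $H_2$.

Let $M^*(\alpha,\beta_1,\beta_2)$ be the supremum of $M/L$ over all $L>0$ and all codes with budgets $(L\alpha,L\beta_1,L\beta_2)$. Define $\Ml$ in the same way for linear codes. These functions determine the least repair cost at each storage value, for any prices.

Our codes are indexed by \emph{patterns}. A pattern is a sequence of integers $\bt=(t_\sigma,\dots,t_\ell)$ with
\[
\sigma\ge-1,\qquad \ell\ge1,\qquad e=t_\sigma>t_{\sigma+1}>\dots>t_\ell=0 .
\]
The starting index $\sigma$ is part of the pattern. Put
\[
a_s=\prod_{j=\sigma}^{s}t_j\prod_{j=s+1}^{\ell}(e-t_j)\quad(\sigma\le s<\ell),
\]
and $a_s=0$ for other $s$. Then
\begin{equation}\label{eq:bal}
(e-t_s)a_s=t_sa_{s-1}\qquad(\sigma\le s\le\ell).
\end{equation}
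Define nonnegative integers $\phi_s,\psi_s$, which vanish for $s<0$, by
\[
\sum_s\psi_sx^s=\frac{(1+x)^{k-d_1-1}}{1-(d-k)x},\qquad \phi_s=\psi_s+\psi_{s-1}.
\]
The \emph{point} of the pattern is given by
\begin{equation}\label{eq:point}
\begin{aligned}
\alpha(\bt)&=\sum_s\phi_sa_s, &
\beta_1(\bt)&=\frac1{d_1}\sum_s\phi_s(t_s-1)a_s,\\
\beta_2(\bt)&=\sum_s\psi_{s-1}a_s, &
M(\bt)&=k\alpha(\bt)-\sum_s\binom{k-d_1}{s+1}a_s .
\end{aligned}
\end{equation}

\begin{theorem}\label{th:code}
Let $1\le d_1<k\le d<n$, and let $\bt$ be a pattern. Over every finite field with at least $n$ elements, there is a linear exact-repair GRC with
\[
(\alpha,\beta_1,\beta_2,M)=d_1!\,\big(\alpha(\bt),\beta_1(\bt),\beta_2(\bt),M(\bt)\big).
\]
\end{theorem}

Patterns that descend in unit steps give known points. Take $t_s=\mu+1-s$ for $\max(0,\mu-d_1)\le s\le\mu+1$, preceded by $t_{-1}=e$ if $\mu<d_1$. By~\eqref{eq:bal}, $a_s$ is proportional to $\binom{d_1}{\mu-s}$ for $s\ge-1$. So the point is proportional to the cascade point $(A_\mu,B_\mu,B_\mu,F_\mu)$.

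Larger steps give the new points. As in~\cite{det,moulin}, the code is described by exterior multiplication and repair by contraction. The new ingredient is a way to skip exterior powers while keeping both operations of square zero.

\section{Scenario I: $k=d$}\label{sec:one}
When $k=d$, patterns with $\sigma>d_2$ give the zero point, so only finitely many patterns matter.

\begin{theorem}\label{th:kd}
Let $k=d<n$ and $d_1,d_2\ge1$. For all $\alpha\ge0$ and $\beta_1\ge\beta_2\ge0$,
\[
\Ml=\max\Big\{\sum_\bt\lambda_\bt M(\bt):\ \lambda_\bt\ge0,\ \sum_\bt\lambda_\bt\alpha(\bt)\le\alpha,\ \sum_\bt\lambda_\bt\beta_i(\bt)\le\beta_i\ \ (i=1,2)\Big\}.
\]
\end{theorem}

In particular, the linear tradeoff does not depend on $n$. For given prices, the optimal storage-cost curve of linear codes is the nonincreasing lower convex envelope of the pairs $(\alpha/M,C_T/M)$ of the patterns with $M(\bt)>0$.

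\subsection{Comparison With Equal Downloads When $k=d$}
Take any $d+1$ nodes of a code, linear or not, and order them. Let each of them use the first $d_2$ of the others as its expensive helpers. The last sum in~\eqref{eq:tian} is then at most $\binom{d+1}2\bar\beta$, where
\[
\bar\beta=\frac{\binom e2\beta_1+c_0d_2\beta_2}{\binom e2+c_0d_2},\qquad c_0=e+\frac{d_2-1}{2},
\]
and the denominator equals $\binom{d+1}2$. By (K3),
\begin{equation}\label{eq:bar}
M\le\Gamma_{d,d}(\alpha,\bar\beta).
\end{equation}
Downloading $\bar\beta$ from every helper costs at most $C_T$ whenever
\[
\frac{C_2}{C_1}\le\frac{2c_0}{e}=\frac{d+d_1+1}{d_1+1}.
\]
This is the threshold that~\cite{akg} found for the minimum bandwidth point, specialized to $k=d$. Below it, unequal downloads cannot lower the cost of exact repair at any storage value. Above it, Theorem~\ref{th:kd} gives the exact saving for linear codes.

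\subsection{Comparison With Stacking When $k=d$}
The stacking method of~\cite{pb} combines a code repaired by the cheap helpers alone with a code repaired equally by all helpers. With the best linear components it stores
\begin{equation}\label{eq:stack}
M_{\rm st}=\max_{0\le\alpha'\le\alpha}\big[\Gamma_{d_1,d_1}(\alpha-\alpha',\beta_1-\beta_2)+\Gamma_{k,d}(\alpha',\beta_2)\big].
\end{equation}
The pattern $(t_1,t_2)=(e,0)$ gives, after scaling,
\[
\alpha=\beta_1=d_2,\qquad\beta_2=1,\qquad M=d_1\alpha+\binom{d_2+1}2 .
\]
We bound the value of $\beta_2$ that a stack needs for the same $\alpha$ and $M$. Its first component stores at most $d_1$ symbols per unit of storage. For mode $\mu$ of its second component, put $\xi=(d+1)/(\mu+1)$. Then
\[
\frac{F_\mu-d_1A_\mu}{B_\mu}=\frac d\mu\,(d_2+1-\xi).
\]
If this is positive, then $\mu>d_1/(d_2+1)$, and so $d/\mu\le\xi(1+1/\mu)\le\xi(d+1)/d_1$. The displayed ratio is therefore at most $(d+1)(d_2+1)^2/(4d_1)$. Whatever its value of $\beta_1$, the stack needs
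\[
\beta_2\ge\frac{2d_1d_2}{(d+1)(d_2+1)} .
\]
This tends to $2$ when $d_2$ and $d_1/d_2$ tend to infinity. For small enough $C_1/C_2$, the same factor applies to the repair cost.

\section{Scenario II: Arbitrary $k$ With $d_1<k\le d$}\label{sec:two}
For general $k$, the codes of Theorem~\ref{th:code} are optimal in two regions, where the tradeoff has a closed form.

\begin{theorem}\label{th:gen}
Let $1\le d_1<k\le d<n$ and $\beta_1\ge\beta_2\ge0$.

(a) If $\alpha\ge d\beta_2$, then
\[
M^*=\Ml=\Gamma_{d_1,d_1}(\alpha-d_2\beta_2,\beta_1)+\Big(kd_2-\binom{k-d_1}2\Big)\beta_2 .
\]

(b) If $\alpha\le d\beta_2$ and $\beta_1\ge\min\{\alpha,\max(d_1,d_2)\beta_2\}$, then
\[
\Ml=d_1\alpha+\Gamma_{k-d_1,d_2}(\alpha,\beta_2).
\]
If in addition $k=d$ or $k=d_1+1$, then $M^*$ has the same value.
\end{theorem}

For a fixed ratio $k'\ge\max(d_1,d_2)$, the two parts together cover every $\alpha$. They then give the complete linear exact-repair counterpart of the curve~\eqref{eq:cut}.

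\section{Numerical Results}\label{sec:num}
Table~\ref{tab} compares stacking, optimal exact repair and functional repair. Its last two rows use the values $(k,d_1,d_2)=(5,4,10)$ considered in~\cite{akg}.

\begin{table}[h]
\centering
\caption{Largest file size, for any $n>d$}\label{tab}
\begin{tabular}{cccccc}
\hline
$(k,d_1,d_2)$&$(\alpha,\beta_1,\beta_2)$&stacking \eqref{eq:stack}&$\Ml$&functional \eqref{eq:cut}&Theorem\\ \hline
$(3,1,2)$&$(2,2,1)$&$4.67$&$5$&$5$&\ref{th:gen}(b)\\
$(4,3,1)$&$(4,2,1)$&$11.5$&$12$&$12$&\ref{th:gen}(a)\\
$(6,4,2)$&$(7,4,3)$&$35.5$&$36.4$&$37$&\ref{th:kd}\\
$(5,4,10)$&$(14,2,1)$&$61.88$&$63.33$&$64$&\ref{th:gen}(a)\\
$(5,4,10)$&$(18,4,1)$&$75.22$&$76.67$&$78$&\ref{th:gen}(a)\\ \hline
\end{tabular}
\end{table}

In the first two rows exact repair loses nothing, although stacking falls short. In the other rows the optimum lies strictly between the two earlier bounds. In all rows but the third, Theorem~\ref{th:gen} also gives $M^*=\Ml$.

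The third row comes from the pattern $(t_0,\dots,t_3)=(5,3,1,0)$. Its converse is $10M\le36\alpha+10\beta_1+24\beta_2$. This is~\eqref{eq:main} below, with $c=12$, $u=v=10$, $\tau=(4,2,0)$ and $y=(-7,-5)$.

\section{Conclusion}\label{sec:con}
With fewer than $k$ cheap helpers, exact repair can profit from unequal downloads in a way that stacking misses. The proposed codes give the whole linear tradeoff if $k=d$ or if $k'\ge\max(d_1,d_2)$, and they are optimal among all codes if $\alpha\ge d\beta_2$. Three questions remain open: whether Theorem~\ref{th:kd} holds for nonlinear codes, whether it holds for all $k>d_1$, and what the tradeoff is for $d_1\ge k$.

\section{Appendix}
We write $D=d_1$ and $m=d_2$, so that $e=D+1$.

\subsection{Proof of Theorem~\ref{th:code}}
Fix distinct elements $z_1,\dots,z_n$ of the field $\F$. Let $P_j$ be the space of polynomials of degree less than $j$, and put $U=P_D$. On the exterior algebra $\Lambda U$, a polynomial $y\in U$ acts by left multiplication. Let $\iota_z$ be the contraction with evaluation at $z$. Then
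\[
y^2=0,\qquad \iota_z^2=0,\qquad \iota_zy+y\iota_z=y(z),\qquad \ker\iota_z=\Lambda U_z,
\]
where $U_z=(x-z)P_{D-1}$.

\medskip\noindent\emph{Step 1: identifying different exterior powers.}
The following map is a Koszul flattening of polynomial multiplication. Landsberg and Ottaviani~\cite{lo} used its bijectivity over $\mathbb C$. We also need its behavior under contraction.

\begin{lemma}\label{lem:glue}
For $0\le j<D$, the map
\[
\omega:\Lambda^jU\otimes P_{D-j}\to\Lambda^{j+1}U\otimes P_{j+1}^*,\qquad
\omega(v\otimes p)(q)=v\wedge(pq),
\]
is bijective. It sends $\ker y\otimes P_{D-j}$ into $\ker y\otimes P_{j+1}^*$ for every $y\in U$. Its inverse sends $\ker\iota_z\otimes P_{j+1}^*$ into $\ker\iota_z\otimes P_{D-j}$ for every $z\in\F$.
\end{lemma}

\begin{IEEEproof}
The claim about $y$ is immediate. The two spaces have the same dimension, since $\binom Dj(D-j)=\binom D{j+1}(j+1)$. We prove the other claims by induction on $D$, with $j$ fixed.

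For $D=j+1$, the map is the perfect pairing of $\Lambda^{D-1}U$ with $U$, and $\Lambda^DU_z=0$.

Let $D>j+1$. Multiplication by $x-z$ identifies the map for $D-1$ with the restriction
\[
\Lambda^jU_z\otimes(x-z)P_{D-j-1}\to\Lambda^{j+1}U_z\otimes P_{j+1}^* .
\]
This restriction is thus onto. Take the Lagrange basis of $U$ for $D$ distinct points. Any $j+1<D$ of its members have a common zero, so the spaces $\Lambda^{j+1}U_z$ span $\Lambda^{j+1}U$. Hence $\omega$ is onto, and therefore bijective. The claim about $\omega^{-1}$ follows from the displayed restriction.
\end{IEEEproof}

For $0\le j\le D$ put
\[
Z_j=\bigotimes_{0\le i<j}P_{i+1}^*\otimes\bigotimes_{j\le i<D}P_{D-i},\qquad \dim Z_j=j!\,(D-j)! .
\]
Lemma~\ref{lem:glue} identifies all the spaces $\Lambda^jU\otimes Z_j$ with a single space $G$ of dimension $D!$. Inside $G$, the subspaces $\ker y\otimes Z_j$ increase with $j$, and the subspaces $\ker\iota_z\otimes Z_j$ decrease with $j$.

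\medskip\noindent\emph{Step 2: a module for the cheap helpers.}
Put $N_s=G^{\oplus a_s}$ and $N=\bigoplus_sN_s$. For $\sigma<s<\ell$, write
\[
N_s=\Lambda^{t_s-1}U\otimes Z_{t_s-1}^{\oplus a_s},\qquad
N_{s-1}=\Lambda^{t_s}U\otimes Z_{t_s}^{\oplus a_{s-1}} .
\]
By~\eqref{eq:bal}, the two right-hand factors have equal dimension. Fix an identification between them. This defines maps $y:N_s\to N_{s-1}$ and $\iota_z:N_{s-1}\to N_s$. For other $s$, let both maps be zero. On $N$ we have
\begin{equation}\label{eq:rel}
y^2=0,\qquad\iota_z^2=0,\qquad y\iota_zy=y(z)y,\qquad\iota_zy\iota_z=y(z)\iota_z .
\end{equation}
The last two identities involve only one pair $(N_s,N_{s-1})$, so they are inherited from $\Lambda U$. For the first two, use $t_{s+1}\le t_s-1$. In each copy of $G$ in $N_s$, the image of $y$ lies in $\ker y\otimes Z_{t_{s+1}}$, which is contained in $\ker y\otimes Z_{t_s-1}$. Likewise, the image of $\iota_z$ lies in $\ker\iota_z\otimes Z_{t_s-1}$, which is contained in $\ker\iota_z\otimes Z_{t_{s+1}}$. In particular, $N$ is a $\Lambda U$-module.

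Fix $z$, and put
\[
N^y=\ker\big(\iota_zy+y\iota_z-y(z)\big)\subseteq N.
\]
This subspace is graded. It is stable under $\iota_z$, because $\iota_z^2=0$. By~\eqref{eq:rel}, $N^y_s$ contains both $\iota_zN_{s-1}$ and $yN_{s+1}$.

Suppose that $y(z)\ne0$. A vector $\nu$ in both of these spaces satisfies $y(z)\nu=\iota_zy\nu=0$, so their sum is direct. The maps $y$ and $\iota_z$ between $\Lambda^{t-1}U$ and $\Lambda^tU$ both have rank $\binom{D-1}{t-1}=\frac{e-t}{D}\binom D{t-1}$. Therefore
\begin{equation}\label{eq:Ny}
\dim N_s^y\ge r_s+r_{s+1},\qquad\text{where } r_s=\frac{e-t_s}{D}\dim N_s
\end{equation}
and $r_s=0$ when $N_s=0$.

\medskip\noindent\emph{Step 3: the code.}
Let $\cA$ be the tensor algebra $T(P_d)$ modulo the relations $w^2=0$ and $wp+pw=0$, for $w\in P_k$ and $p\in P_d$. For any complement $P'$ of $P_k$ in $P_d$, the algebra $\cA$ is the skew tensor product of $T(P')$ and $\Lambda P_k$.

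Let $E$ be any complement of $U$ in $P_d$, and let $\cA_E$ be the subalgebra generated by $E$. Choosing $P'\subseteq E$ shows that $\cA$ is the skew tensor product of $\cA_E$ and $\Lambda U$. It also shows that $\cA_E\cong T(P')\otimes\Lambda(E\cap P_k)$ has Hilbert series $\sum_s\phi_sx^s$.

Form the $\cA$-module
\[
V=\cA\otimes_{\Lambda U}N\cong\cA_E\otimes N .
\]
For $\nu\in N_s$, give $g\otimes\nu$ the degree $\deg g-s$. Then $\dim V_j=D!\sum_s\phi_{s+j}a_s$. The code is the kernel of multiplication,
\[
\mathcal C=\ker\,(P_d\otimes V_0\to V_1).
\]
A codeword $w$ is a polynomial with coefficients in $V_0$, and node $i$ stores $w_i=w(z_i)$.

The storage is $\dim V_0=D!\,\alpha(\bt)$. Since $\phi_{s+1}-(d-k)\phi_s=\binom{k-D}{s+1}$, we have
\[
\dim\mathcal C\ge d\dim V_0-\dim V_1=D!\,M(\bt).
\]
If the inequality is strict, pass to a subcode.

Suppose that $w$ vanishes at $k$ nodes. Then $w\in P'\otimes V_0$, where $P'$ consists of the polynomials vanishing at those nodes and is a complement of $P_k$. The module $V\cong T(P')\otimes(\Lambda P_k\otimes_{\Lambda U}N)$ is free over $T(P')$. Multiplication is thus injective on $P'\otimes V_0$, and $w=0$. Hence any $k$ nodes recover the file.

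\medskip\noindent\emph{Step 4: repair.}
Fix $f,H_1,H_2$, and put $z=z_f$. Let $(L_h)$ be the Lagrange basis of $P_d$ for the $d$ helpers. Take $E=\operatorname{span}\{L_h:h\in H_2\}$. This is the space of polynomials vanishing on $H_1$, so it is a complement of $U$.

Let $\partial$ be the odd derivation of $T(P_d)$ with $\partial p=p(z)$ for $p\in P_d$. It has square zero and annihilates the defining relations of $\cA$, so it acts on $\cA_E$. On $V=\cA_E\otimes N$, define
\[
\delta(g\otimes\nu)=\partial g\otimes\nu+(-1)^{\deg g}g\otimes\iota_z\nu .
\]
This map lowers degrees by one, and $\delta^2=0$. An element $y\in U$ acts by $g\otimes\nu\mapsto(-1)^{\deg g}g\otimes y\nu$. Direct expansion gives
\begin{equation}\label{eq:hom}
\delta p+p\delta=p(z)\quad(p\in E),\qquad
\delta y+y\delta=1\otimes(\iota_zy+y\iota_z)\quad(y\in U).
\end{equation}
Since $w=\sum_hL_h\otimes w_h$ lies in $\mathcal C$, we have $\sum_hL_hw_h=0$. Hence
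\[
w_f=\sum_hT_hw_h,\qquad T_h=L_h(z)-\delta L_h:V_0\to V_0 .
\]
Helper $h$ sends $T_hw_h$. It remains to bound the rank of $T_h$.

Write $L_h=p+y$ with $p\in E$ and $y\in U$. The space $V'=\cA_E\otimes N^y$ is stable under $\delta$, and~\eqref{eq:hom} gives $\delta L_h+L_h\delta=L_h(z)$ on it. So $T_h$ vanishes on $V_0'\cap\ker\delta$.

The complex $(V',\delta)$ is exact. Indeed, for $a\in H_2$, multiplication by $L_a/L_a(z)$ is a contracting homotopy. The degrees are bounded below, so
\[
\dim\ker T_h\ge\sum_{j\ge0}(-1)^j\dim V'_{-j}=\sum_s\psi_s\dim N^y_s .
\]
If $h\in H_2$, then $y=0$ and $N^y=N$. Thus
\[
\operatorname{rank}T_h\le\sum_s(\phi_s-\psi_s)\dim N_s=D!\,\beta_2(\bt).
\]
If $h\in H_1$, then $y$ is a Lagrange polynomial for $H_1$, so $y(z)\ne0$. By~\eqref{eq:Ny}, $\dim\ker T_h\ge\sum_s\phi_sr_s$. Thus
\[
\operatorname{rank}T_h\le\sum_s\phi_s(\dim N_s-r_s)=D!\,\beta_1(\bt).
\]
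This proves Theorem~\ref{th:code}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:kd}}
Achievability follows from Theorem~\ref{th:code} by space sharing. For the converse, restrict a linear code to $d+1$ nodes. Extend the field, if needed, so that it has at least $m+2$ elements. This changes no rank.

The code is an $M$-dimensional subspace of $(\F^\alpha)^{d+1}$. Let $\Sigma$ be the quotient by this subspace, and let $X_i\subseteq\Sigma$ be the image of the $i$th summand. Then
\[
\dim\Sigma=\alpha+\kappa,\qquad\text{where }\kappa=d\alpha-M .
\]
A repair identity $w_j=\sum_hT_hw_h$ gives a map $\Pi_j:\Sigma\to\F^\alpha$, induced by $w\mapsto w_j-\sum_hT_hw_h$. It follows that $\dim X_j=\alpha$. It also follows that, for every $m$-set $H_2$ and every $j\notin H_2$, there is a linear map $\Pi_j$ that is injective on $X_j$ and satisfies
\begin{equation}\label{eq:Pi}
\dim\Pi_jX_h\le\beta_2\quad(h\in H_2),\qquad
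\dim\Pi_jX_h\le\beta_1\quad(h\notin H_2\cup\{j\}).
\end{equation}

\medskip\noindent\emph{Step 1: a flag from the expensive nodes.}
We recast the Vandermonde ranks of Tian~\cite{tianB} as a flag. Let $(Y_i)_{i\in I}$ be subspaces of a space $Y$, placed at distinct points $\zeta_i\in\F$, and let $\zeta$ be one more point. For tuples with $w_i\in Y_i$, define
\begin{align*}
K_t&=\Big\{(w_i):\ \sum_i\zeta_i^rw_i=0\text{ for }0\le r<t\Big\}, & g_t&=\dim K_t,\\
\cF^t&=\Big\{\sum_iw_i:\ \sum_i(\zeta_i-\zeta)^rw_i=0\text{ for }1\le r<t\Big\}\quad(t\ge1), & \cF^0&=Y .
\end{align*}
The spaces $\cF^t$ decrease with $t$, and translating all the $\zeta_i$ leaves $K_t$ unchanged. We need three facts.
\begin{enumerate}
\item[(F1)] For $t\ge1$, $\dim\cF^t=g_{t-1}-g_t$. To see this, scale $w_i$ by $\zeta_i-\zeta$. This identifies the tuples defining $\cF^t$ with $K_{t-1}$, and the tuples with zero sum form $K_t$. Since $K_{|I|}=0$, we get $\cF^{|I|+1}=0$ and $\sum_{t\ge1}\dim\cF^t=\sum_i\dim Y_i$.

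\item[(F2)] If a subspace $Y_j$ is added at the point $\zeta$, the new $K_t$ projects onto $Y_j\cap\cF^t$ in coordinate $j$. So $g_t$ increases by $\dim(Y_j\cap\cF^t)$.

\item[(F3)] If $\pi_i$ denotes projection to coordinate $i$, then $\sum_i\dim\pi_iK_t\ge g_t+t(g_t-g_{t+1})$. This is the deletion inequality \cite[eq.~(27)]{tianB}. For a proof, replace each $Y_i$ by $\pi_iK_t$, which changes neither $K_t$ nor $K_{t+1}$. By (F1), the left side then equals $g_t+\sum_{l=1}^t\dim\cF^l$, which is at least $g_t+t\dim\cF^{t+1}$.
\end{enumerate}

Fix $m+1$ points of $\F$. Place distinct nodes on them uniformly at random, and choose one of these nodes, $j$, uniformly. Let $\zeta$ be its point, and let $H_2$ be the set of the other $m$ nodes. Let $\cF^\bullet$ be the flag of $(X_h)_{h\in H_2}$ in $\Sigma$. Given $H_2$ and its placement, $j$ is uniform among the $e$ remaining nodes. Put
\[
f_s=\mathbb E\dim\cF^s,\qquad x_s=\mathbb E\dim(X_j\cap\cF^s),\qquad h_s=\mathbb E\dim\Pi_j\cF^s .
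\]
The space $\Pi_j\cF^s$ lies in the $s$th member of the flag of $(\Pi_jX_h)_{h\in H_2}$. So (F1) and~\eqref{eq:Pi} give
\begin{equation}\label{eq:h}
x_s\le h_s,\qquad\sum_{s=1}^mh_s\le m\beta_2 .
\end{equation}
For $0\le s\le m$, put $Q_s=x_s-x_{s+1}$ and $R_s=f_s-f_{s+1}-Q_s$. Then $\sum_sQ_s=\alpha$ and $\sum_sR_s=\kappa$.

Apply (F3) to all $m+1$ nodes and take expectations. By (F1) and (F2),
\[
(m+1)x_t\ge\sum_{s>t}f_s+x_t+t(f_{t+1}+x_t-x_{t+1}),
\]
with equality for $t=0$. Since $\sum_{s>t}f_s+tf_{t+1}=\sum_{s>t}s(Q_s+R_s)$, this can be written as
\begin{equation}\label{eq:eps}
\sum_{s=t}^{m-1}\epsilon_s\ge0\quad(0\le t<m),\qquad\sum_{s=0}^{m-1}\epsilon_s=0,\qquad
\text{where }\epsilon_s=(m-s)Q_s-(s+1)R_{s+1}.
\end{equation}

\medskip\noindent\emph{Step 2: inserting the cheap nodes.}
This step extends the iterated intersection argument of Prakash and Krishnan~\cite{pk} by starting it from a weighted flag. Define
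\[
q(\tau)=\sum_{i=0}^{D}(\tau-i)^+=\max_{t\in\{0,\dots,e\}}\Big[t\tau-\binom t2\Big],\qquad
p(\tau)=\sum_{i=0}^{D}(i-\tau)^+=q(\tau)-e\tau+\binom e2 .
\]
We claim that, for all real $\tau_0\ge\dots\ge\tau_m$,
\begin{equation}\label{eq:cheap}
\binom e2\beta_1+e\sum_{s=1}^m(\tau_{s-1}-\tau_s)h_s\ge e\tau_0\alpha-\sum_{s=0}^m(Q_s+R_s)q(\tau_s).
\end{equation}
It suffices to treat integer $\tau_s$. The real case follows by using $\lfloor\tau_s+\xi\rfloor$ and averaging over $\xi\in[0,1)$, because $q$ is affine between consecutive integers.

To \emph{insert} a subspace $X$ into a decreasing chain $\cG^0\supseteq\cG^1\supseteq\cdots$, where $\cG^0$ is the whole space, replace $\cG^l$ by $\cG^l+(X\cap\cG^{l-1})$ for all $l\ge1$. This increases $\dim\cG^l$ by $\dim(X\cap\cG^{l-1})-\dim(X\cap\cG^l)$. Thus $\sum_{l\ge1}\dim\cG^l$ increases by $\dim X$, and
\[
\Omega=\sum_{l\ge1}(l-1)\dim\cG^l
\]
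increases by $\sum_{l\ge1}\dim(X\cap\cG^l)$.

Start with the chain in which $\cG^1,\cG^2,\dots$ list each $\cF^s$, $1\le s\le m$, exactly $\tau_{s-1}-\tau_s$ times, followed by zeros. Insert the $e$ spaces $X_j$ with $j\notin H_2$, one at a time.

Suppose that $X_j$ is the $i$th space inserted. Since $\Pi_j$ is injective on $X_j$, the increase of $\Omega$ is at most $\sum_{l\ge1}\dim\Pi_j\cG^l$, taken for the current chain. The image of the current chain lies, term by term, in the chain obtained by applying $\Pi_j$ first and inserting afterwards. By~\eqref{eq:Pi}, the increase is at most
\[
(i-1)\beta_1+\sum_{s=1}^m(\tau_{s-1}-\tau_s)\dim\Pi_j\cF^s .
\]
The expected total increase of $\Omega$ is therefore at most the left side of~\eqref{eq:cheap}.

For a lower bound, put $\lambda_i=|\{l\ge1:\dim\cG^l\ge i\}|$ for $1\le i\le\dim\Sigma$, so that $\Omega=\sum_i\binom{\lambda_i}2$. Initially, the quotient $\cF^s/\cF^{s+1}$ contributes one value $\lambda_i=\tau_0-\tau_s$ per dimension. An insertion raises each $\lambda_i$ by $0$ or $1$. So $\lambda_i$ grows in total by some $b_i\in\{0,\dots,e\}$, and $\sum_ib_i=e\alpha$. The corresponding increase of $\binom{\lambda_i}2$ is
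\[
(\tau_0-\tau_s)b_i+\binom{b_i}2\ge\tau_0b_i-q(\tau_s).
\]
Summing and taking expectations proves~\eqref{eq:cheap}.

\medskip\noindent\emph{Step 3: choosing the multipliers.}
Below, a variable with an index out of range always has coefficient zero, and that term is omitted.

\begin{lemma}\label{lem:dual}
Let $c\ge c_0=e+(m-1)/2$ and $\Delta\in\mathbb R$. There are real numbers $u,v,\tau_0,\dots,\tau_m$ and $y_0\le\dots\le y_{m-1}$ such that $u-v=\Delta$,
\[
1\le\tau_s-\tau_{s+1}\le c/e\qquad(0\le s<m),
\]
and
\begin{equation}\label{eq:dual}
q(\tau_s)=v+sy_{s-1},\qquad p(\tau_s)=u-(m-s)(y_s+c)\qquad(0\le s\le m).
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $y\in\mathbb R^m$ and $0\le s\le m$, define
\begin{align*}
e\tau_s&=\binom e2-\Delta+sy_{s-1}+(m-s)(y_s+c),\\
\theta_s&=q(\tau_s)-sy_{s-1}=p(\tau_s)+(m-s)(y_s+c)-\Delta .
\end{align*}
Put $\eta_s=y_s-y_{s-1}$ for $0<s<m$, and $\chi_s=s\eta_s+(m-s-1)\eta_{s+1}$ for $0\le s<m$. Then
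\[
e(\tau_s-\tau_{s+1})=c-\chi_s.
\]
Consider the polytope
\[
\mathcal K=\{y:\ \eta_s\ge0,\ \ \chi_s\le c-e,\ \ y_0\ge-c,\ \ y_{m-1}\le0\}.
\]
It is compact and contains $0$. All the inequalities of the lemma hold on it. It suffices to find a zero in $\mathcal K$ of the continuous vector field $\dot y_s=\theta_{s+1}-\theta_s$. At such a zero, we take $v=\theta_0$ and $u=v+\Delta$.

Write $q''_s=q(\tau_{s-1})-2q(\tau_s)+q(\tau_{s+1})$, and define $p''_s$ in the same way. A dot denotes the derivative along the field. The two expressions for $\theta_s$ give
\begin{equation}\label{eq:dot}
\dot\eta_s=q''_s-(s+1)\eta_s+(s-1)\eta_{s-1}
=p''_s-(m-s+1)\eta_s+(m-s-1)\eta_{s+1}.
\end{equation}
Both $p$ and $q$ are convex and $e$-Lipschitz, $q$ is nondecreasing, and $p$ is nonincreasing. We check that the field points weakly inward at each active constraint of $\mathcal K$.

\emph{Case $\eta_s=0$.} If $\tau_s\le(\tau_{s-1}+\tau_{s+1})/2$, then $q''_s\ge0$. Otherwise $p''_s\ge0$. In both cases~\eqref{eq:dot} gives $\dot\eta_s\ge0$.

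\emph{Case $\chi_s=c-e$.} Here $\tau_s-\tau_{s+1}=1$, and the neighboring gaps are at least $1$. For $s>0$, monotonicity gives
\[
p''_s\le p(\tau_s+1)-2p(\tau_s)+p(\tau_s-1)=\sum_{i=0}^D(1-|\tau_s-i|)^+\le1 .
\]
Likewise $q''_{s+1}\le1$ for $s+1<m$. Use the second form of~\eqref{eq:dot} for $\dot\eta_s$ and the first form for $\dot\eta_{s+1}$. This yields
\[
\dot\chi_s=sp''_s+(m-s-1)q''_{s+1}-2\chi_s\le m-1-2(c-e)\le0 .
\]

\emph{Case $y_0=-c$.} Here $\dot y_0=q(\tau_1)-q(\tau_0)+c\ge0$.

\emph{Case $y_{m-1}=0$.} Here $\dot y_{m-1}=p(\tau_m)-p(\tau_{m-1})-c\le0$.

By Brouwer's theorem, the map that sends $y$ to the point of $\mathcal K$ nearest to $y+\dot y$ has a fixed point. At that point, $\dot y$ lies in both the normal cone and the tangent cone of $\mathcal K$. Hence $\dot y=0$.
\end{IEEEproof}

Take the numbers given by Lemma~\ref{lem:dual}. Since $e(\tau_{s-1}-\tau_s)\le c$, inequality~\eqref{eq:h} gives
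\[
cm\beta_2\ge e\sum_{s=1}^m(\tau_{s-1}-\tau_s)h_s+\sum_{s=1}^m\big(c-e(\tau_{s-1}-\tau_s)\big)x_s .
\]
Combining this with~\eqref{eq:cheap} and summing by parts, we obtain
\begin{equation}\label{eq:mid}
\binom e2\beta_1+cm\beta_2\ge\sum_{s=0}^m\big[(e\tau_s+cs)Q_s-(Q_s+R_s)q(\tau_s)\big].
\end{equation}
By~\eqref{eq:dual}, the right side equals
\[
\Big(\binom e2+cm-u\Big)\alpha-v\kappa+\sum_{s=0}^{m-1}y_s\epsilon_s .
\]
The last sum is nonnegative, by~\eqref{eq:eps} and the monotonicity of $y$. So every linear code satisfies
\begin{equation}\label{eq:main}
\binom e2(\alpha-\beta_1)+cm(\alpha-\beta_2)\le u\alpha+v\kappa .
\end{equation}

\medskip\noindent\emph{Step 4: each bound is attained.}
Let $\cP\subseteq\mathbb R^4$ be the cone generated by the pattern points, together with the four directions that increase $\alpha$, $\beta_1$ or $\beta_2$, or decrease $M$. It is finitely generated, hence closed. We show that~\eqref{eq:main} is an equality at some point of $\cP$ with $\alpha+\kappa>0$.

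For $0\le s\le m$, put $t_s=\min\{e,\max\{0,\lceil\tau_s\rceil\}\}$. Then $q(\tau_s)=t_s\tau_s-\binom{t_s}2$. Also put $t_{-1}=e$ and $t_{m+1}=0$. The gaps of $\tau$ are at least $1$, so this sequence is nonincreasing and repeats no value other than $e$ and $0$.

Let $\sigma$ be the last index with value $e$, and let $\ell$ be the first index with value $0$. If $\ell\ge1$, then $(t_\sigma,\dots,t_\ell)$ is a pattern. If $\ell=0$, the formulas~\eqref{eq:point} give $(0,0,0,-a_{-1})$, which also lies in $\cP$.

Since $k=d$, we have $\phi_s=\binom ms$ and $\psi_s=\binom{m-1}s$. For the point just obtained, put $Q_s=\binom msa_s$ and $R_s=\binom msa_{s-1}$. All $\epsilon_s$ then vanish, and~\eqref{eq:bal} gives $eQ_s=t_s(Q_s+R_s)$. From~\eqref{eq:point},
\[
\alpha=\sum_sQ_s,\quad\kappa=\sum_sR_s,\quad m\beta_2=\sum_ssQ_s,\quad
\binom e2\beta_1=\sum_s\binom{t_s}2(Q_s+R_s).
\]
Hence~\eqref{eq:mid} and~\eqref{eq:main} are equalities at this point. Finally, $\alpha+\kappa>0$, because $a_\sigma>0$ and $-1\le\sigma\le m$.

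\medskip\noindent\emph{Step 5: separation.}
Suppose that the parameters of a linear code with $\beta_1\ge\beta_2$ lie outside $\cP$. Then some linear form is nonnegative on $\cP$ and negative at the code. Its coefficients of $\beta_1$ and $\beta_2$ are nonnegative. Increasing them slightly preserves both properties. After scaling, we may thus assume that they are $\binom e2$ and $cm$, with $c>0$.

Suppose first that $c<c_0$. Since $\beta_1\ge\beta_2$, replacing both by $\bar\beta$ does not increase the form. But $(\alpha,\bar\beta,\bar\beta,M)$ lies in $\cP$ by~\eqref{eq:bar}, because determinant points are multiples of pattern points. This is a contradiction.

Suppose now that $c\ge c_0$. Write the form as
\[
u'\alpha+v'\kappa-\binom e2(\alpha-\beta_1)-cm(\alpha-\beta_2),
\]
and apply Lemma~\ref{lem:dual} with $\Delta=u'-v'$. At the point of Step~4, the form equals $(u'-u)(\alpha+\kappa)$. Therefore $u'-u=v'-v\ge0$. By~\eqref{eq:main}, the form is nonnegative at the code, which is again a contradiction.

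Every linear code thus lies in $\cP$, and Theorem~\ref{th:kd} follows.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:gen}}
Put $b=km-\binom{k-D}2$. Note that $b=em+\sum_{i=e}^{k-1}(d-i)$.

\medskip\noindent\emph{Converse for (a).}
Let $J=\{1,\dots,e\}$. Repair each $j\in J$ with cheap helpers $J\setminus\{j\}$, and let $S_j$ be the tuple of their messages. Then $H(W_j\mid S_j)\le m\beta_2$. In particular,
\begin{equation}\label{eq:a1}
H(W_J)-em\beta_2\le D(\alpha-m\beta_2).
\end{equation}

Take $L$ independent copies of the system, and fix $\varepsilon>0$. By the Slepian--Wolf theorem~\cite{sw}, there are functions $Y_j$ of $W_j^L$ with $H(Y_j)\le L(m\beta_2+\varepsilon)$, such that $W_j^L$ is decoded from $(Y_j,S_j^L)$ with error probability $o(1)$. Let $Y_0$ equal $W_J^L$ if some decoder errs, and a fixed extra symbol otherwise. Then $H(Y_0)=o(L)$.

Conditioned on any value of $Y=(Y_0,\dots,Y_e)$, each $W_j^L$ is a function of $S_j^L$. So~\eqref{eq:tian} holds for the $e$ nodes of $J$, with all entropies conditioned on $Y$. We also have
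\[
H(W_J^L\mid Y)\ge LH(W_J)-\sum_{j\in J}H(Y_j)-o(L),\qquad H(W_j^L\mid Y)\le L\alpha-H(Y_j).
\]
Substitute these bounds, divide by $L$, and let $L\to\infty$ and $\varepsilon\to0$. For $1\le r\le D$, the result is
\begin{equation}\label{eq:a2}
\binom{r+1}2\big(H(W_J)-em\beta_2\big)\le\binom r2e(\alpha-m\beta_2)+\binom e2\beta_1 .
\end{equation}
By (K3), inequalities~\eqref{eq:a1} and~\eqref{eq:a2} give $H(W_J)\le em\beta_2+\Gamma_{D,D}(\alpha-m\beta_2,\beta_1)$.

For $e\le i<k$, repair node $i+1$ from a helper set that contains nodes $1,\dots,i$, with all cheap helpers among them. This gives $H(W_{i+1}\mid W_1,\dots,W_i)\le(d-i)\beta_2$. The chain rule completes the bound.

\medskip\noindent\emph{Achievability for (a).}
For $2\le t\le e$, consider the two patterns
\[
(t_0,t_1)=(t,0)\qquad\text{and}\qquad(t_0,t_1,t_2)=(t,1,0),
\]
each preceded by $t_{-1}=e$ if $t<e$. Scale them so that $a_0=1$. Then $a_{-1}=(e-t)/t$ in both, and $a_1=1/D$ in the second. Since $\phi_1=m$, their points are
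\[
\mathbf p_t=\Big(1,\frac{t-1}D,0,\frac{e(t-1)}t\Big)
\qquad\text{and}\qquad
\mathbf p_t'=\mathbf p_t+\frac1D\,(m,0,1,b).
\]
The point $\mathbf p_t$ is the determinant point of mode $t-1$ for $D$ helpers, scaled to unit storage.

By (K2), some mixture of the $\mathbf p_t$ attains $\Gamma_{D,D}(\alpha-m\beta_2,\beta_1)$ and has total weight at least $\min(\alpha-m\beta_2,D\beta_1)\ge D\beta_2$. Replace $\mathbf p_t$ by $\mathbf p'_t$ on a total weight of $D\beta_2$. The result stays within the budgets $(\alpha,\beta_1,\beta_2)$, and the file size increases by $b\beta_2$.

\medskip\noindent\emph{Converse for (b).}
In a linear code, the codewords that vanish on $D$ fixed nodes form a space of dimension at least $M-D\alpha$. Use these nodes as the cheap helpers. On $m+1$ other nodes we obtain an equal-download code with $m$ helpers and download $\beta_2$, in which any $k-D$ nodes recover the file. Now (K1) gives the bound.

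For an arbitrary code, condition on the contents of the $D$ nodes instead. If $k=d$, apply (K3) to the conditional laws and average. If $k=D+1$, the remaining entropy is at most $\min(\alpha,m\beta_2)=\Gamma_{1,m}(\alpha,\beta_2)$.

\medskip\noindent\emph{Achievability for (b).}
Let $A_\mu,B_\mu,F_\mu$ now be the cascade parameters with $(k,d)$ replaced by $(k-D,m)$. For $1\le\mu\le k-D$, the pattern $(t_\mu,t_{\mu+1})=(e,0)$ gives a multiple of
\[
\mathbf r_\mu=(A_\mu,\ A_\mu,\ B_\mu,\ DA_\mu+F_\mu).
\]

Suppose that $\alpha\le m\beta_2$. By (K2), an optimal mixture for $\Gamma_{k-D,m}(\alpha,\beta_2)$ occupies all the storage. The same mixture of the $\mathbf r_\mu$ has the claimed file size. Its cheap download is $\alpha$, which is at most $\beta_1$ by hypothesis.

Suppose that $m\beta_2\le\alpha\le d\beta_2$. Then $\Gamma_{k-D,m}(\alpha,\beta_2)=F_1\beta_2$, where $F_1=b-Dm$. Mix the two points
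\[
\mathbf r_1=(m,m,1,Dm+F_1)\qquad\text{and}\qquad D\mathbf p_e'=(d,D,1,Dd+F_1)
\]
with total weight $\beta_2$ and total storage $\alpha$. The file size is $D\alpha+F_1\beta_2$. The cheap download is at most $\min\{\alpha,\max(D,m)\beta_2\}\le\beta_1$. This proves Theorem~\ref{th:gen}.\hfill$\blacksquare$

\end{document}
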